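# When Does Nonlinearity Help in Combinatorial Logistic Bandits? A Matroid Dichotomy and a Tight Regret Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the leading regret term of combinatorial logistic bandits (CLogB) can decrease with the nonlinearity $\kappa$. With one arm per round, the regret is $\tilde O(d\sqrt{T/\kappa})$ if the sigmoid has slope $1/\kappa$ at the best arm. Liu et al. obtained $\tilde O(d\sqrt{KT})$ for super arms of size $K$ and hypothesized that the missing factor $1/\sqrt\kappa$ is an artifact of their analysis. We first show that the factor can be recovered for every action family if the learner knows a bound on the total slope of the optimal super arm. We then prove that, for linear rewards, it can be recovered without this knowledge *if and only if the action family is a matroid*. Furthermore, we find the price of not knowing. In channel allocation, regret below $R$ on instances whose optimal arms all have slope $1/\kappa$ forces regret $\Omega(d^2KT/R)$ on other instances, and this trade-off is attained up to logarithmic factors. In particular, every policy with worst-case regret $\tilde O(d\sqrt{KT})$ suffers $\tilde\Omega(d\sqrt{KT})$ on an instance of the first kind. Finally, we settle the hypothesis for the four applications of the CLogB framework: the improvement is available for learning to rank and packet routing, and impossible for channel allocation and content delivery.

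## 1 Introduction

In a logistic bandit, the mean of a binary reward is the sigmoid of a linear score. The nonlinearity $\kappa$, which is the inverse of the smallest slope of the sigmoid, was long regarded as a cost. Faury et al. [2] removed it from the leading regret term. Abeille et al. [3] then showed that nonlinearity helps: if the slope at the best arm is $1/\kappa_*$, the optimal leading term is $d\sqrt{T/\kappa_*}$, and an optimistic algorithm attains it without knowing $\kappa_*$.

Liu, Dai, Wang, Hajiesmaili and Lui [1] introduced combinatorial logistic bandits, where an action triggers up to $K$ logistic base arms. Their algorithm VA-CLogUCB has leading regret $\tilde O(d\sqrt{KT})$, which does not grow with $\kappa$ but does not shrink either. In the discussion after their Theorem 3, they suggest that a factor $\sqrt{1/\kappa}$ is lost in one step of the proof, and they leave its recovery open. We study the resulting question:

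*For which combinatorial problems can the regret adapt to the **flatness of the sigmoid at the optimal super arm**, and what is the price when it cannot?*

### 1.1 Our Contributions

Let $V_T$ be the sum, over $T$ rounds, of the slopes of the arms that the optimal action triggers. If all these slopes equal $1/\kappa$, then $V_T\le KT/\kappa$. The hoped-for leading term is therefore $d\sqrt{V_T}$. Table 1 lists our results.

**Table 1.** Summary of results. Upper bounds show the leading term only.

| Result | Setting | Regret |
|---|---|---|
| VA-CLogUCB [1] | 1-norm TPM | $\tilde O(B_1d\sqrt{KT})$ |
| Theorem 1(a) | 1-norm TPM, known $\bar V\ge V_T$ | $\tilde O(B_1d\sqrt{\bar V})$ |
| Theorem 1(b) | 1-norm TPM, stable oracle | $\tilde O(B_1d\sqrt{V_T})$ |
| Theorem 2 | linear reward, rank gap $g$ | $\tilde O(d\sqrt{V_T+gT})$ |
| Theorem 3 | linear reward, **every** non-matroid | $R_{\rm flat}\ge R$ or $R_{\rm steep}=\Omega(T/R)$ |
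| Theorem 4 | matchings with rank gap $g\le K/2$ | $R_{\rm flat}\ge R$ or $R_{\rm steep}=\Omega(d^2gT/R)$ |

$R_{\rm flat}$ is the worst regret on hard instances whose optimal arms all have slope $1/\kappa$, and $R_{\rm steep}$ is the worst regret on the remaining hard instances.

First, we show that shrinking each upper confidence bound (UCB) $x$ to $x-\varepsilon x(1-x)$ gives leading regret $\varepsilon V_T+\tilde O(d^2/\varepsilon)$. This holds with probabilistic triggering and with any approximation oracle. If the oracle's answer survives such shrinking, the unshrunk algorithm enjoys the bound for all $\varepsilon$ at once. We call these oracles *stable*. They include the greedy algorithm for matroids.

Second, we prove the converse for linear rewards. On every action family that is not a matroid, no policy with $\tilde O(\sqrt T)$ worst-case regret gains any power of $1/\kappa$ on all flat instances, even for $d=2$. Together with the first result, this gives the dichotomy (Corollary 1).

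Finally, we quantify the failure by the *rank gap* $g$, which vanishes exactly on matroids. The factor $KT$ in [1] can be replaced by $V_T+gT$, and the trade-off $R_{\rm flat}R_{\rm steep}=\tilde\Theta(d^2gT)$ is optimal on a matching problem with rank gap $g$.

**Notations.** We write $\ell(z)=(1+e^{-z})^{-1}$, $x_+=\max(x,0)$ and $\mu(S)=\sum_{i\in S}\mu_i$. Scalar maps act on vectors coordinatewise. The notation $\tilde O$ hides logarithms and powers of the parameter radius $L$. In Theorems 3 and 4, $L=1+\log\kappa$.

## 2 Problem Setting

### 2.1 The Model and the Optimal Variance

**Base arms and feedback.** We use the model of [1]. In round $t\le T$, the learner sees features $\phi_t(i)\in\mathbb R^d$ for the arms $i\in[m]$. Arm $i$ has a Bernoulli outcome $X_{t,i}$ with mean $\mu_{t,i}=\ell(\phi_t(i)^\top\theta^*)$. Its *slope* $\dot\ell(\phi_t(i)^\top\theta^*)$ equals its variance $\sigma_{t,i}^2=\mu_{t,i}(1-\mu_{t,i})$. The learner plays $S_t\in\mathcal S$ and observes the outcomes of a random set $\tau_t$ of at most $K$ arms. Under means $\mu$, action $S$ triggers arm $i$ with probability $p_i^{\mu,S}$ and has known expected reward $r(S;\mu)$.

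**Oracle and regret.** Given a mean vector, ORACLE returns an action whose reward is at least $\alpha$ times the maximum. With $S_t^*$ optimal for $\mu_t$,
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\alpha\, r(S_t^*;\mu_t)-r(S_t;\mu_t)\big).$$

**Optimal variance.** Define
$$v(S;\mu)=\sum_i p_i^{\mu,S}\mu_i(1-\mu_i),\qquad V_T=\mathbb E\sum_{t=1}^T v(S_t^*;\mu_t).$$
For time-invariant features we write $V_T=v^*T$. For a single-arm logistic bandit, $v^*=1/\kappa_*$.

**Linear instances.** An instance is *linear* if $\mathcal S$ consists of subsets of $[m]$, $r(S;\mu)=\mu(S)$, $\tau_t=S_t$ and $\alpha=1$. We then set $\mathrm{gap}(S)=\mu(S^*)-\mu(S)$. Let $\mathcal I$ be the family of all subsets of members of $\mathcal S$, and call its members *independent*. We say that $\mathcal S$ is a matroid if $\mathcal I$ is one. The *rank gap* $g(\mathcal S)$ is the largest difference in size between two maximal independent subsets of a common set $E\subseteq[m]$. It is zero exactly for matroids.

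### 2.2 Connections to Existing Results

**Comparison with single-arm results.** The bound of [3] rests on the fact that arms with nearly equal means have nearly equal slopes. This fails for super arms: the mean vectors $(1,0)$ and $(\frac12,\frac12)$ have the same sum and very different variances. The closest lower bound is due to Ye et al. [6]. Using two arms with freely chosen reward distributions, they rule out regret that scales only with the variance of the optimal arm. In CLogB, each variance is determined by a mean, and adaptation is possible for $K=1$. Our task is to find which action families allow the obstruction, and how large it is.

**Overview of the technical challenges.** The hard instances must keep $\kappa$ fixed as $T$ grows, since otherwise an additive $\kappa d^2$ term would absorb the lower bound. We therefore need an exact tie, away from the boundary of $[0,1]^m$, inside an arbitrary non-matroid. The tight dependence on $d$ raises a second difficulty. It is not enough that the best risky action be hard to find. It must be hard to decide whether *any* risky action beats the safe one.

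### 2.3 Key Assumptions and Conditions

**Assumption 1 (Boundedness).** $\|\phi_t(i)\|_2\le1$ and $\theta^*\in\Theta=\{\theta:\|\theta\|_2\le L\}$ for a known $L\ge1$. All slopes $\sigma_{t,i}^2$ are at least $1/\kappa$, so $\kappa\ge4$.

The constant $\kappa$ of [1] is a maximum over $\Theta$, so it satisfies Assumption 1. In Theorems 3 and 4 it exceeds our $\kappa$ by a factor of at most four.

**Assumption 2 (Sequential triggering).** Given the history, the outcomes of a round are independent. They are revealed one at a time. The next arm, or the decision to stop, depends only on $S_t$, the outcomes already revealed in the round, and independent randomness.

This is more specific than the unbiasedness assumption of [1], and it holds in all four applications there.

**Condition 1 (Monotonicity and 1-norm TPM smoothness [5]).** The reward $r(S;\mu)$ is nondecreasing in $\mu$, and $|r(S;\mu')-r(S;\mu)|\le B_1\sum_ip_i^{\mu,S}|\mu_i'-\mu_i|$.

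Let $J=[\ell(-L),\ell(L)]$. An *$(\varepsilon,C)$-shrinkage* is a nondecreasing, 2-Lipschitz map $f:J\to[0,1]$ with
$$\varepsilon x(1-x)\le x-f(x)\le C\varepsilon x(1-x).$$

**Condition 2 ($C$-stability).** For every $\varepsilon\in(0,1]$ there is an $(\varepsilon,C)$-shrinkage $f$ such that, for all $\nu\in J^m$, the action $\mathrm{ORACLE}(\nu)$ is also $\alpha$-approximate for $f(\nu)$.

**Remark 1 (Intuition of Condition 2).** The map $f_\varepsilon(x)=x-\varepsilon x(1-x)$ has derivative in $[0,2]$, so it is an $(\varepsilon,1)$-shrinkage. It preserves the order of the arms. Hence an oracle whose guarantee depends only on that order is 1-stable.

## 3 Representative Applications

The four applications of [1] satisfy Condition 1 with $B_1=1$. Table 2 shows how they split.

**Table 2.** Availability of the leading term $\tilde O(d\sqrt{V_T})$ without knowledge of $V_T$, for $\alpha=1$.

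| Application | Available? | Reason |
|---|---|---|
| Learning to rank | Yes | 1-stable oracle |
| Packet routing | Yes | $(L+2)$-stable oracle |
| Channel allocation | No | Theorem 4 |
| Content delivery | No | Theorem 4 |

**Learning to rank.** The reward $1-\prod_{i\in S}(1-\mu_i)$ is maximized by the $K$ largest means, so Remark 1 applies.

**Packet routing.** The reward of a path is $\prod_{i\in S}\mu_i$. An optimal path therefore stays optimal under $f(x)=x^{1+\varepsilon}$, which is increasing and 2-Lipschitz. On $J$,
$$\varepsilon(1-x)\le1-x^\varepsilon\le\varepsilon\log\tfrac1x\le\varepsilon(1-x)\big(1+\log\tfrac1x\big)\le(L+2)\varepsilon(1-x),$$
where the third inequality is $x\log(1/x)\le1-x$. Thus $f$ is an $(\varepsilon,L+2)$-shrinkage.

**Channel allocation.** The arms are user–channel pairs, and the actions are the matchings that serve every user. These are linear instances.

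**Content delivery.** We use the special case in which one server is selected and every user who is reached consumes the content. The reward is then the sum of the means of that server's links, so these instances are linear too.

## 4 Shrunk-CLogUCB Algorithm and Regret Analysis under the 1-norm TPM Condition

### 4.1 Confidence Region and Upper Confidence Bounds

Let $\mathcal L_t(\theta)$ be the unregularized negative log-likelihood of the outcomes observed before round $t$. Set
$$\beta=1+d\log(3LKT)+\log T,\qquad \Lambda=2d\log(1+KT),$$
$$A=92L^2\beta\Lambda=\tilde O(d^2),\qquad M=\kappa A/8+K\Lambda=\tilde O(\kappa d^2+Kd).$$
Following [4], we use a likelihood-ratio confidence region.

> **Algorithm 1: Shrunk-CLogUCB$(\varepsilon)$**, with $\varepsilon\in[0,1]$. In each round $t$:
> 1. Form $\mathcal C_t=\{\theta\in\Theta:\mathcal L_t(\theta)\le\min_\Theta\mathcal L_t+2\beta\}$.
> 2. Compute $\bar\mu_{t,i}=\ell\big(\max_{\theta\in\mathcal C_t}\phi_t(i)^\top\theta\big)$ for each arm $i$.
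> 3. Play $S_t=\mathrm{ORACLE}(f_\varepsilon(\bar\mu_t))$.

Each round takes $m+1$ convex programs and one oracle call. The analysis uses the UCBs only through the next lemma, proved in Appendix B.

**Lemma 1 (Cumulative optimism).** There are events $\mathcal E_t$, determined before round $t$, with $\Pr(\mathcal E_t)\ge1-1/T$ and $\bar\mu_t\ge\mu_t$ on $\mathcal E_t$. Moreover, for every $\lambda>0$,
$$\sum_{t=1}^T\mathbf 1_{\mathcal E_t}\sum_{i\in\tau_t}\big(\bar\mu_{t,i}-\mu_{t,i}-\lambda\sigma_{t,i}^2\big)_+\le\frac A{4\lambda}+M.$$

### 4.2 Regret Bounds with Known Variance or a Stable Oracle

**Theorem 1.** Suppose Assumptions 1–2 and Condition 1 hold.

(a) For $\varepsilon\in(0,1]$, Shrunk-CLogUCB$(\varepsilon)$ satisfies $\mathrm{Reg}(T)\le B_1(\varepsilon V_T+A/\varepsilon+4M)$. If $V_T\le\bar V$, the choice $\varepsilon=\min\{1,\sqrt{A/\bar V}\}$ gives $\mathrm{Reg}(T)\le B_1(2\sqrt{A\bar V}+8M)$.

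(b) If the oracle is $C$-stable, Shrunk-CLogUCB$(0)$ satisfies $\mathrm{Reg}(T)\le B_1(2\sqrt{CAV_T}+8M)$.

**Discussion.** When the optimal arms have slope $1/\kappa$, the leading term is $\tilde O(B_1d\sqrt{KT/\kappa})$, which improves on the 1-norm TPM bound of [1] by a factor $\sqrt\kappa$. A routine hypercube argument shows that this rate is optimal even on partition matroids (Proposition 1 in Appendix D.4).

*Proof idea.* Shrinking lowers the reward of the optimal action by at most $B_1\varepsilon v(S_t^*;\mu_t)$. In return, it subtracts $\varepsilon\sigma_{t,i}^2$ from the error of each triggered arm, and Lemma 1 bounds what remains. Under stability, the unshrunk run is also a valid shrunk run for every $\varepsilon$, so $\varepsilon$ can be chosen in the analysis. See Appendix C.1. ∎

### 4.3 Regret Bound in Terms of the Rank Gap

**Lemma 2 (Variance exchange).** In a linear instance, let $W(S)=\sum_{i\in S}\min(\mu_i,1-\mu_i)$. For every $S\in\mathcal S$ and every optimal $S^*$,
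$$W(S)\le W(S^*)+\mathrm{gap}(S)+g(\mathcal S).$$

**Theorem 2.** On linear instances with rank gap $g$ that satisfy Assumptions 1–2, Shrunk-CLogUCB$(0)$ has
$$\mathrm{Reg}(T)\le2\sqrt{A(2V_T+gT)}+8M.$$

**Discussion.** The bound interpolates between $d\sqrt{V_T}$ on matroids and $d\sqrt{KT}$ in general. Theorem 4 shows that the term $gT$ is needed for every $g\le K/2$.

*Proof idea.* Lemma 2 compares $S$ with a greedy extension of the heavy elements of $S^*$, one threshold at a time. It turns the variance of the played actions into $V_T+gT$ plus the regret itself. See Appendix C.2. ∎

## 5 Lower Bound for Every Non-Matroid Family

Our lower bounds apply to all policies, with no computational restriction. The policy may know $T$, $\kappa$ and the finite list of candidate parameters. All hard instances have time-invariant features and satisfy Assumptions 1–2.

### 5.1 From Regret to Testing

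Consider finitely many linear instances with the same actions and features, each labelled *flat* or *steep*. Suppose their means agree outside a set of *informative* arms, and let $k(S)\le\bar k$ count the informative arms in $S$. We call the collection *$(\Delta,\bar k,n)$-hard* if:

- **(H1)** $\mathrm{gap}(S)\ge\Delta k(S)$ for all $S$ in every flat instance.
- **(H2)** $\mathrm{gap}(S)\ge\Delta(\bar k-k(S))$ for all $S$ in every steep instance.
- **(H3)** Every test that adaptively draws at most $n$ samples of informative arms mislabels some instance with probability at least $1/4$.

**Lemma 3.** If the collection is $(\Delta,\bar k,n)$-hard and $2n\le\bar kT$, every policy has regret at least $\Delta n/4$ on some flat instance, or at least $\Delta\bar kT/8$ on some steep instance.

*Proof.* Let $Z=\sum_tk(S_t)$. A test can simulate the policy, generating the other outcomes itself. It answers "steep" as soon as a requested action would take the sample count above $n$, and "flat" if this never happens. So it answers "steep" exactly when $Z>n$. By (H3), either $\Pr(Z>n)\ge1/4$ in a flat instance or $\Pr(Z\le n)\ge1/4$ in a steep one. In the first case, (H1) gives regret at least $\Delta n/4$. In the second, (H2) gives at least $\Delta(\bar kT-n)/4$. ∎

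### 5.2 The Dichotomy

**Theorem 3.** Let $\mathcal S$ be any family that is not a matroid. Let $\kappa\ge40K$ and $1\le R\le\sqrt T/24$. There are two linear instances on $\mathcal S$ with common features, $d=2$ and $L=1+\log\kappa$, such that:

- in the flat instance, every arm of every optimal action has slope $1/\kappa$;
- every policy has regret at least $R$ on the flat instance or at least $T/(544R)$ on the steep one.

**Corollary 1 (Matroid dichotomy).** For linear instances on a fixed family $\mathcal S$, the following are equivalent.

1. $\mathcal S$ is a matroid.
2. Some policy that is not told $V_T$ has regret $\tilde O(d\sqrt{V_T}+\kappa d^2+Kd)$ on all instances.
3. There are constants $C\ge1$ and $c\in(0,\frac12]$ such that, for all $T$ and $\kappa$, some policy satisfies
$$\mathrm{Reg}(T)\le C\log^C(\kappa T)\big((v^*)^c\sqrt T+\kappa^CT^{1/2-c}\big)$$
on all time-invariant instances with $d=2$ and $L=1+\log\kappa$.

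**Discussion.** Statement 3 asks only for some positive power of $v^*$, and it tolerates any polynomial in $\kappa$ in the lower-order term. Thus a family admits either the full single-arm improvement or no polynomial improvement. Failure already occurs for $\mathcal S=\{\{1\},\{2,3\}\}$.

*Proof idea.* Every non-matroid has an independent set in which one element can be traded for two, although neither of the two can simply be added. We give that set means near $1$ and the pair means near $1/2$, tune them to an exact tie, and perturb the pair in either direction. See Appendix D.1. ∎

## 6 Tight Regret Trade-off for Channel Allocation and Content Delivery

### 6.1 A Hard Membership Test

To obtain the right dependence on $d$, we replace the two-point test by the following one.

**Lemma 4.** For all sufficiently large $D$, there is a set $\mathcal U$ of $\lceil e^{D/8}\rceil$ unit vectors in $\mathbb R^D$ with pairwise inner products at most $1/2$, and a subset $\mathcal X\subseteq\mathcal U$, with the following property. Let $\xi\in(0,1]$, let $u$ be uniform on $\mathcal U$, and let a query $x\in\mathcal U$ return a fresh $\mathrm{Bernoulli}(\ell(\xi x^\top u))$ sample. Then every test with at most $(D/(16\xi))^2$ adaptive queries errs with probability at least $1/4$ in deciding whether $u\in\mathcal X$.

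*Proof idea.* We choose $\mathcal X$ at random. Every possible log-posterior is close to a polynomial of degree $O(\log D)$ in $u$, so one choice of $\mathcal X$ nearly bisects all diffuse posteriors. The regret bound of online gradient descent shows that the posterior stays diffuse. See Appendix D.2. ∎

### 6.2 The Trade-off

**Theorem 4.** Let $c_0=10^{-7}$, let $d$ exceed an absolute constant, and let $\kappa\ge8$ and $1\le g\le K/2$. There is a channel allocation problem with $K$ users, rank gap $g$ and fixed features in $\mathbb R^d$ with the following property. Whenever $d^2\le R\le c_0d\sqrt{gT}$, for every policy there is a parameter of norm at most $1+\log\kappa$ for which one of the following holds:

- **(flat)** the optimal action is unique, all its arms have slope $1/\kappa$, and $\mathrm{Reg}(T)\ge R$;
- **(steep)** $v^*\le g/2+K/\kappa$ and $\mathrm{Reg}(T)\ge c_0d^2gT/R$.

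The same alternative holds for a content delivery problem with $K=2g$ users.

**Discussion.** Suppose a policy has worst-case regret at most $\omega d\sqrt{gT}$, where $\omega\ge1$. Take $R=c_0d\sqrt{gT}/(2\omega)$, and suppose $T$ is large enough that $R\ge d^2$. The steep alternative is then impossible, so the regret is at least $R$ on a flat instance. With $g=\lfloor K/2\rfloor$, this applies to any policy that has the 1-norm TPM guarantee stated in [1] for VA-CLogUCB or EVA-CLogUCB. For large $T$, its regret is $\tilde\Omega(d\sqrt{KT})$ on an instance with $v^*=K/\kappa$. No refinement of the analysis can therefore supply the factor $1/\sqrt\kappa$.

The trade-off is tight throughout the range
$$d\sqrt{KT/\kappa}+\kappa d^2+Kd\le R\le c_0d\sqrt{gT}.$$
Indeed, Theorem 1(a) with $\varepsilon=d^2/R$ gives regret $\tilde O(R)$ whenever $v^*\le K/\kappa$, and regret $\tilde O(d^2gT/R)$ whenever $v^*\le g/2+K/\kappa$.

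*Proof idea.* Each of $g$ pairs of users has a safe assignment with means near $(1,0)$, and one risky assignment with means near $(\frac12,\frac12)$ for each $x\in\mathcal X$. Some risky assignment beats the safe one exactly when $u\in\mathcal X$. Lemmas 3 and 4 then apply. See Appendix D.3. ∎

## 7 Conclusion

We have characterized when nonlinearity reduces the regret of CLogB with linear rewards. On matroids the reduction needs no prior knowledge. On all other families it requires a known variance bound or a loss in worst-case regret, and we determined that loss for channel allocation and content delivery. We do not claim that the additive term $\kappa d^2+Kd$ is optimal, or that the rank gap gives the exact price for each individual family. It also remains open whether stability is necessary for general nonlinear rewards.

# Appendix

Appendix A discusses related work. Appendix B proves Lemma 1, Appendix C proves the upper bounds, and Appendix D proves the lower bounds.

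## A Extended Related Works

**Logistic and combinatorial bandits.** The rate $d\sqrt{T/\kappa_*}$ is known for single arms [3, 4], and Theorem 2 borrows the self-bounding step of [3]. With a linear link, the combinatorial minimax rate is $\tilde\Theta(d\sqrt{KT}+dK)$ for long horizons [10]. The generalized linear bound of [11] has this form multiplied by $\kappa$. Bounds tailored to cascading feedback appear in [12], and we do not claim to improve on them.

**Adapting to the comparator.** Regret that scales with the comparator's *loss* is achievable on every action family without prior knowledge [8, 9]. Corollary 1 shows that its *variance* behaves differently. Variance penalties, and the difficulty of tuning them, are familiar from [16, 17]. Trade-offs with a fixed product of regrets go back to [7], and Lemma 3 is a standard argument of that type.

**Matroids.** Exchange arguments for matroid bandits appear in [13]. The rank gap is an additive version of the rank quotient of [14]. The one-for-two exchange in Appendix D.1 is classical [15].

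**Testing the optimal value.** For linear bandits, [19] proves a lower bound linear in $d$ for feasibility testing, and [20] proves superlinear bounds for estimating the optimal value by moment matching. Theorem 4 needs a quadratic bound for Bernoulli observations, which Lemma 4 supplies by a different argument. As is usual for $d\sqrt T$ lower bounds with fixed features, it uses exponentially many arms.

## B Confidence Region and Cumulative Optimism

We use $|\ddot\ell|\le\dot\ell\le1/4$ and its consequence $\dot\ell(z+s)\ge e^{-|s|}\dot\ell(z)$.

*Proof of Lemma 1.* **Step 1: concentration.** We follow the Hellinger argument of [18]. Let $\psi(z)=\log(1+e^z)$ and
$$b(z,z')=\tfrac12\psi(z)+\tfrac12\psi(z')-\psi\big(\tfrac{z+z'}2\big)\ge0,\qquad G_t(\theta)=\sum_{s<t}\sum_{i\in\tau_s}b\big(\phi_s(i)^\top\theta^*,\phi_s(i)^\top\theta\big).$$
A Bernoulli variable with logit $z$ has mass function $p_z(y)=e^{yz-\psi(z)}$. Hence $\mathbb E_z\sqrt{p_{z'}(Y)/p_z(Y)}=e^{-b(z,z')}$. By Assumption 2 we may apply this identity to the outcomes in the order they are revealed. Therefore $\mathbb Ee^{Z_t(\theta)}=1$ for each fixed $\theta$, where
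$$Z_t(\theta)=G_t(\theta)-\tfrac12\big(\mathcal L_t(\theta)-\mathcal L_t(\theta^*)\big).$$
The function $Z_t$ is $KT$-Lipschitz, and $\Theta$ has a $1/(KT)$-net of size at most $(3LKT)^d$. By Markov's inequality and a union bound, the event $\mathcal E_t=\{\sup_\Theta Z_t\le\beta\}$ has probability at least $1-1/T$.

On $\mathcal E_t$, the inequality $G_t\ge0$ gives $\theta^*\in\mathcal C_t$, so $\bar\mu_t\ge\mu_t$. Also, $G_t(\theta)\le2\beta$ for every $\theta\in\mathcal C_t$.

**Step 2: an enclosing ellipsoid.** Let $\delta=|z'-z|\le2L$. Taking the sign of $z'-z$ below,
$$b(z,z')=\frac12\int_0^\delta\min(s,\delta-s)\,\dot\ell(z\pm s)\,ds\ge\frac{\dot\ell(z)\,\delta^2}{16eL^2}.$$
The inequality keeps only the range $s\le\delta/(2L)\le\min(1,\delta/2)$. Put $H_t=I_d+\sum_{s<t}\sum_{i\in\tau_s}\sigma_{s,i}^2\phi_s(i)\phi_s(i)^\top$. Since $16e<44$, on $\mathcal E_t$ every $\theta\in\mathcal C_t$ satisfies
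$$\|\theta-\theta^*\|_{H_t}^2\le88L^2\beta+4L^2\le92L^2\beta=:\gamma^2.$$

**Step 3: summation.** Let $w=\gamma\|\phi_t(i)\|_{H_t^{-1}}$. On $\mathcal E_t$, Taylor's theorem gives $\bar\mu_{t,i}-\mu_{t,i}\le\sigma_{t,i}^2w+w^2/8$. Using $w-\lambda\le w^2/(4\lambda)$ and $1\le\kappa\sigma_{t,i}^2$,
$$\big(\bar\mu_{t,i}-\mu_{t,i}-\lambda\sigma_{t,i}^2\big)_+\le\Big(\frac1{4\lambda}+\frac\kappa8\Big)\sigma_{t,i}^2w^2.$$
The left side is also at most $1$. With $u_t=\sum_{i\in\tau_t}\sigma_{t,i}^2\|\phi_t(i)\|_{H_t^{-1}}^2$, round $t$ thus contributes at most
$$\Big[K+\gamma^2\Big(\frac1{4\lambda}+\frac\kappa8\Big)\Big]\min(1,u_t).$$
Finally, $\det H_{t+1}\ge(1+u_t)\det H_t$ and $\det H_{T+1}\le(1+KT)^d$. Hence $\sum_t\min(1,u_t)\le2\sum_t\log(1+u_t)\le\Lambda$, which proves the claim. ∎

## C Regret Upper Bounds

Throughout, note that $K\le M$ and $A\le2M$.

### C.1 Proof of Theorem 1

Let $f$ be an $(\varepsilon,C)$-shrinkage, and suppose that $S_t$ is $\alpha$-approximate for $f(\bar\mu_t)$ in every round. We claim that
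$$\mathrm{Reg}(T)\le B_1(C\varepsilon V_T+A/\varepsilon+4M).\tag{1}$$
On $\mathcal E_t$,
$$\begin{aligned}
\alpha r(S_t^*;\mu_t)-B_1C\varepsilon\, v(S_t^*;\mu_t)
&\overset{(a)}\le\alpha r(S_t^*;f(\mu_t))\overset{(b)}\le r(S_t;f(\bar\mu_t))\\
&\overset{(c)}\le r(S_t;\mu_t)+B_1\sum_ip_i^{\mu_t,S_t}\big(f(\bar\mu_{t,i})-\mu_{t,i}\big)_+\\
&\overset{(d)}\le r(S_t;\mu_t)+2B_1\sum_ip_i^{\mu_t,S_t}\big(\bar\mu_{t,i}-\mu_{t,i}-\tfrac\varepsilon2\sigma_{t,i}^2\big)_+.
\end{aligned}$$
Step (a) is TPM smoothness. Step (b) uses $\bar\mu_t\ge\mu_t$, monotonicity and the approximation guarantee. Step (c) raises $f(\bar\mu_t)$ to $\max(f(\bar\mu_t),\mu_t)$ and applies TPM smoothness. Step (d) uses the Lipschitz bound and $f(\mu_{t,i})\le\mu_{t,i}-\varepsilon\sigma_{t,i}^2$.

Since $p_i^{\mu_t,S_t}$ is the conditional probability that $i\in\tau_t$, Lemma 1 with $\lambda=\varepsilon/2$ bounds the expected total of the last term by $B_1(A/\varepsilon+2M)$.

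Outside $\mathcal E_t$, replacing $\mu_t$ by $f(\bar\mu_t)$ changes any reward by at most $B_1K$, so the regret of the round is at most $2B_1K$. The expected number of such rounds is at most one. This proves (1).

In part (a), take $f=f_\varepsilon$ and $C=1$. In part (b), stability makes (1) hold for the same run and every $\varepsilon\in(0,1]$. For any $Y>0$, the choice $\varepsilon=\min\{1,\sqrt{A/Y}\}$ gives $\varepsilon Y+A/\varepsilon\le2\sqrt{AY}+2A$. Apply this with $Y=\bar V$ and $Y=CV_T$, respectively. ∎

### C.2 Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Let $H=\{i\in S^*:\mu_i\ge1/2\}$. Start from $H$, scan $S\setminus H$ in decreasing order of mean, and add each element that preserves independence. Let $G$ be the set of added elements. A subscript $s$ will denote the elements of mean at least $s$.

By construction, $H\cup G_s$ is a maximal independent subset of $H\cup S_s$. Since $S_s$ is independent,
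$$|S_s|\le|H|+|G_s|+g.$$
Optimality of $S^*$ gives $\mu(G)\le\mu(S^*\setminus H)$. Integrating over $s\in(0,\frac12]$,
$$\sum_{i\in S}\min(\mu_i,\tfrac12)\le\frac{|H|}2+\mu(S^*\setminus H)+\frac g2=\sum_{i\in S^*}\min(\mu_i,\tfrac12)+\frac g2.$$
The lemma follows from the identity $\min(x,1-x)=2\min(x,\frac12)-x$. ∎

*Proof of Theorem 2.* On $\mathcal E_t$, the gap of $S_t$ is at most $\sum_{i\in S_t}(\bar\mu_{t,i}-\mu_{t,i})$. Otherwise it is at most $K$. Lemma 1 therefore gives
$$\mathrm{Reg}(T)\le\lambda\,\mathbb E\sum_tv(S_t;\mu_t)+\frac A{4\lambda}+2M.$$
Because $v\le W\le2v$, Lemma 2 bounds the expectation by $Y+\mathrm{Reg}(T)$, where $Y=2V_T+gT$. For $\lambda\le1/2$, rearranging yields $\mathrm{Reg}(T)\le2\lambda Y+A/(2\lambda)+4M$. Take $\lambda=\frac12\min\{1,\sqrt{A/Y}\}$. ∎

## D Regret Lower Bounds

Define $\eta\le1/2$ by $\eta(1-\eta)=1/\kappa$, and let $z_0=\ell^{-1}(1-\eta)$. Then $\eta\le2/\kappa$ and $0\le z_0\le\log\kappa$. Arms of mean $\eta$ or $1-\eta$ have slope exactly $1/\kappa$.

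### D.1 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* **Step 1: a one-for-two exchange.** Call a pair $(I,I')$ of independent sets *bad* if $|I'|>|I|$ and no element of $I'\setminus I$ can be added to $I$. Since $\mathcal I$ is not a matroid, a bad pair exists. Choose one that minimizes $|I\setminus I'|$. By downward closure there is some $i_0\in I\setminus I'$.

By minimality, $(I-i_0,I')$ is not bad, so $I-i_0+a\in\mathcal I$ for some $a\in I'\setminus I$. Likewise $(I-i_0+a,I')$ is not bad. This gives a second element $b\in I'\setminus I$ with
$$I-i_0+a+b\in\mathcal I,\qquad I+a\notin\mathcal I,\qquad I+b\notin\mathcal I.\tag{2}$$

**Step 2: an exact tie.** Give mean $1-\eta$ to the arms of $I$, and mean $\eta$ to all other arms except $a$ and $b$. Let $k(S)=|S\cap\{a,b\}|$ and
$$F_k=\max\{\mu(S\setminus\{a,b\}):S\in\mathcal I,\ k(S)=k\}.$$
For independent $S$, the value $\mu(S\setminus\{a,b\})$ is within $K\eta\le1/20$ of $|S\cap I|$. By (2), the largest possible $|S\cap I|$ is $|I|$ for $k=0$ and $|I|-1$ for $k=1,2$. Hence $F_0-F_1$ and $F_0-F_2$ lie in $[0.9,1.1]$. Put $q=(F_0-F_2)/2\in[0.45,0.55]$.

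**Step 3: the two instances.** Let $\Delta=1/(136R)$. Give $a$ and $b$ mean $q-\Delta$ in the flat instance and $q+\Delta$ in the steep one. These means are realized by
$$\theta^*=(z_0,\ell^{-1}(q\mp\Delta)),$$
with feature $e_1$ on $I$, feature $e_2$ on $\{a,b\}$, and feature $-e_1$ elsewhere. Since $q\pm\Delta\in[0.4,0.6]$, Assumption 1 holds with $L=1+\log\kappa$.

The best value of an independent set is $F_0$ for $k=0$, at most $F_0-0.3$ for $k=1$, and $F_0\mp2\Delta$ for $k=2$. Means are nonnegative, so $\mathcal S$ and $\mathcal I$ have the same optimal value. Thus (H1) and (H2) hold with $\bar k=2$. In the flat instance, optimal actions avoid $a$ and $b$, so all their arms have slope $1/\kappa$.

**Step 4: testing.** One informative sample has KL divergence at most $(2\Delta)^2/0.24<17\Delta^2$. With $n=1/(34\Delta^2)=544R^2\le T$, Pinsker's inequality bounds the total variation distance after at most $n$ samples by $1/2$. This gives (H3). Lemma 3 yields regret at least $\Delta n/4=R$ or at least $\Delta T/4=T/(544R)$. ∎

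*Proof of Corollary 1.* Theorem 2 with $g=0$ shows that statement 1 implies statement 2. Statement 2 implies statement 3 with $c=1/2$.

Suppose statement 3 holds for a non-matroid. Take $\kappa=T^{c/(2C)}$, let $c'=c^2/(2C)$, and apply Theorem 3 with $R=T^{1/2-c'/2}$ and $T$ large. Statement 3 bounds the regret by $T^{1/2-c'+o(1)}$ on the flat instance, where $v^*\le K/\kappa$, and by $T^{1/2+o(1)}$ on the steep one. These are smaller than $R$ and $T/(544R)$, respectively, which contradicts Theorem 3. ∎

### D.2 Proof of Lemma 4

**Step 1: the sets.** Let $N=\lceil e^{D/8}\rceil$. By Hoeffding's inequality, a point of $\{\pm D^{-1/2}\}^D$ has inner product above $1/2$ with at most an $e^{-D/8}$ fraction of that cube. Greedy selection therefore gives a set $\mathcal U$ of size $N$.

Let $k=\lceil3\log_2D\rceil$, and let $\mathcal P$ be the space of polynomials on $\mathbb R^D$ of degree at most $k$. Its dimension $q$ is at most $(D+1)^k$. The positivity sets of a $q$-dimensional function space have VC dimension at most $q$. By Sauer's lemma, they cut out at most $(N+1)^q$ subsets of $\mathcal U$ [22]. Put
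$$h=\log\big(4(N+1)^q\big)=\exp(O(\log^2D)).$$
By Hoeffding's inequality and a union bound over uniformly random signs, there exist $\chi_u\in\{\pm1\}$ such that $|\sum_{u\in Q}\chi_u|\le\sqrt{2h|Q|}$ for each of these subsets $Q$. Set $\mathcal X=\{u:\chi_u=1\}$. This choice does not depend on $\xi$.

If $w=e^p$ with $p\in\mathcal P$, every level set $\{w>s\}$ is such a subset. Integrating over levels and applying Cauchy–Schwarz,
$$\Big|\sum_u\chi_uw(u)\Big|\le\int_0^{\max w}\sqrt{2h\,|\{w>s\}|}\,ds\le\sqrt{2h\,\max_uw(u)\sum_uw(u)}.\tag{3}$$

It suffices to consider a deterministic test with exactly $n=\lfloor(D/(16\xi))^2\rfloor$ queries. Encode the answers as $y\in\{\pm1\}^n$. The query $x_j$ depends only on $y_{<j}$, and the likelihood is
$$P_u(y)=\prod_{j=1}^n\ell(y_j\,\xi x_j^\top u).$$

**Step 2: log-likelihoods are nearly polynomial.** For $y=\pm1$,
$$\log\ell(yz)=yz/2-\log2-\log\cosh(z/2).$$
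The last function is analytic for $|z|<\pi$. By Cauchy's estimate on $|z|=2$, its Taylor polynomial of degree $k$ has error at most $C_12^{-k}\xi^2$ on $|z|\le\xi\le1$, for an absolute constant $C_1$. So for each $y$ there is $p_y\in\mathcal P$ with
$$|\log P_u(y)-p_y(u)|\le nC_12^{-k}\xi^2\le C_1/D=:\rho\qquad\text{for all }u\in\mathcal U.$$
Applying (3) to $e^{p_y}$,
$$\Big|\sum_u\chi_uP_u(y)\Big|\le(e^\rho-1)\sum_uP_u(y)+e^\rho\sqrt{2h\,\max_uP_u(y)\sum_uP_u(y)}.\tag{4}$$

**Step 3: the posterior is diffuse.** The losses $\vartheta\mapsto-\log\ell(y_jx_j^\top\vartheta)$ are convex and 1-Lipschitz. Run online gradient descent on them from $\vartheta_1=0$ with step size $\xi/\sqrt n$. Its regret against every vector of norm at most $\xi$ is at most $\xi\sqrt n$ [21]. In terms of likelihoods,
$$\max_uP_u(y)\le e^{\xi\sqrt n}\prod_{j=1}^n\ell(y_jx_j^\top\vartheta_j).$$
Both $x_j$ and $\vartheta_j$ depend only on $y_{<j}$, so the product sums to one over $y$. Hence
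$$\sum_y\max_uP_u(y)\le e^{D/16}.\tag{5}$$

**Step 4: conclusion.** Sum (4) over $y$, and use Cauchy–Schwarz, (5) and $\sum_{y,u}P_u(y)=N$. The success probability of the test is at most
$$\frac12+\frac1{2N}\sum_y\Big|\sum_u\chi_uP_u(y)\Big|\le\frac12+\frac12\Big(e^\rho-1+e^\rho\sqrt{2h}\,e^{-D/32}\Big).$$
This tends to $1/2$ as $D\to\infty$, uniformly in $\xi$, so it is at most $3/4$ for large $D$. ∎

### D.3 Proof of Theorem 4

Take $D=d-2$ and the sets of Lemma 4. The set $\mathcal X$ is nonempty, since otherwise the test would be trivial. Define
$$\xi=\frac{D^2}{24576R}\le1,\qquad\Delta=\frac\xi{24},\qquad n=\Big(\frac D{16\xi}\Big)^2=\Big(\frac{1536R}D\Big)^2.$$
For $u\in\mathcal U$, let $\theta_u=(z_0,-3\xi/4,\xi u)$. Then $\|\theta_u\|_2^2\le\log^2\kappa+2\le(1+\log\kappa)^2$. Label $u$ steep if $u\in\mathcal X$, and flat otherwise.

**The graph.** Take $g$ disjoint copies of the following gadget. It has two users $a,b$, two channels $c,c'$, and one further channel for each $x\in\mathcal X$.

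| Edge | Feature | Mean under $\theta_u$ |
|---|---|---|
| $ac$ | $e_1$ | $1-\eta$ |
| $bc'$ | $-e_1$ | $\eta$ |
| $bc$ | $e_2$ | $1-\ell(3\xi/4)$ |
| $ax$ (informative) | $(0,0,x)$ | $\ell(\xi x^\top u)$ |

Add $K-2g$ users, each with one private channel and feature $e_1$. Since $\dot\ell>1/6$ on $[-1,1]$, all slopes are at least $1/\kappa$.

The rank gap is additive over components. Matchings in a gadget have at most two edges, so a gadget has rank gap at most one. The edge set $\{ac,ax,bc\}$ attains one. The total rank gap is therefore $g$.

**The gaps.** Each gadget offers three kinds of assignment:

- $\{ac,bc'\}$, with value exactly $1$;
- $\{ax,bc\}$, with value $1+\ell(\xi x^\top u)-\ell(3\xi/4)$;
- $\{ax,bc'\}$, which is worse than $\{ax,bc\}$ because $\eta\le1/4<\ell(-3/4)$.

If $u$ is flat, then $x^\top u\le1/2$ for all $x\in\mathcal X$. Every assignment with an informative edge then has value at most $1-\Delta$. This gives (H1), and shows that the unique optimal action uses only arms of slope $1/\kappa$.

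If $u$ is steep, the choice $x=u$ has value at least $1+\Delta$, while the only assignment without an informative edge has value $1$. This gives (H2) with $\bar k=g$. Each gadget contributes at most $1/2$ to $v^*$, so $v^*\le g/2+K/\kappa$.

**The regret.** Lemma 4 gives (H3). For large $d$ we have $D^2\ge d^2/2$, so $R\le c_0d\sqrt{gT}$ implies $2n\le gT$. By Lemma 3, the regret is at least $\Delta n/4=R$ on a flat instance, or at least
$$\frac{\Delta gT}8=\frac{D^2gT}{192\cdot24576\,R}\ge\frac{c_0d^2gT}R$$
on a steep instance.

**Content delivery.** Use the same parameters and $K=2g$ users. One safe server has $g$ links with feature $e_1$ and $g$ links with feature $-e_1$. For each $x\in\mathcal X$, a risky server has $g$ links with feature $(0,0,x)$ and $g$ links with feature $e_2$. The server values are $g$ times the first two assignment values above. Hence (H1)–(H3) hold with the same constants, and so does the conclusion. ∎

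### D.4 Optimality of the Rate on Matroids

For completeness, we adapt the standard hypercube argument [23].

**Proposition 1.** Let $d\ge2$, $\kappa_0\ge4$ and $KT\ge\kappa_0d^2$. There is a partition matroid of rank $K$ on which every policy has regret at least $\frac{d-1}{8e}\sqrt{KT/\kappa_0}$, for some linear instance whose slopes all lie in $[1/(e\kappa_0),e/\kappa_0]$.

*Proof.* Let $D=d-1$ and $\xi=\frac D4\sqrt{\kappa_0/(KT)}\le1$, and choose $z$ with $\dot\ell(z)=1/\kappa_0$. An action picks one arm from each of $K$ copies of the cube $\{\pm D^{-1/2}\}^D$. Arm $x$ has feature $(1,x)/\sqrt2$, and $\theta^*=\sqrt2(z,\xi u)$ with $u$ uniform on the cube. All logits are within $1$ of $z$, which gives the slope bounds.

Flipping one coordinate of $u$ changes each logit by $2\xi/D$. The KL divergence between the two runs is at most $KT\cdot\frac e{2\kappa_0}(2\xi/D)^2=e/8<1/2$. By Pinsker's inequality, each coordinate of each played arm disagrees with $u$ with probability at least $1/4$. Each disagreement costs at least $2\xi/(De\kappa_0)$. The average regret is thus at least $KT\xi/(2e\kappa_0)$, as claimed. ∎
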